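# An Elementary Proof that Linear Attention is Learnable in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Yau et al. (2025) state that one layer of multi-head linear attention in dimension $d$ can be learned agnostically with $d^2$ heads, $N=O((d^4+\log(1/\delta))/\epsilon)$ samples and $O(Nd^4n_{\max}/\epsilon)$ time. Their argument relaxes a rank constraint, recovers the heads by a singular value decomposition, and refers the sample bound to VC theory. We give a short, self-contained proof that needs none of these steps. We freeze the key-query matrices at the matrix units, which loses no expressive power. Generalization then follows from one scalar Chernoff bound and the fact that a quadratic has zero third difference. The printed theorem omits the scale of the loss and is false without it. We make the scale explicit, recover the printed bounds at unit scale, and show that a factor linear in the scale is unavoidable.

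## 1 Introduction

Linear attention is a basic model for studying what Transformers can learn. A multi-head linear attention layer (MHLA) maps a sequence $Z$ with last token $z$ to $\sum_h V_hZZ^\top Q_hz$. Its training loss is nonconvex, because the value matrices $V_h$ multiply the key-query matrices $Q_h$. The main theorem of Yau et al. (2025, Theorem 2.2) says that the class is nevertheless agnostically learnable in polynomial time.

Their proof encodes a network as a low-rank $d^2\times d^2$ matrix, drops the rank constraint, solves a regression, and factors the solution by SVD. The sample bound is attributed to classical theory and is not derived. That bound carries most of the difficulty: it has rate $1/\epsilon$ without realizability, no factor $\log(1/\epsilon)$, and an additive confidence term. Published bounds of this kind use tools such as Talagrand's inequality, chaining or matrix concentration (Section 4.2).

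*How much of this machinery does the theorem need?*

It needs none of it. Expanding each $Q_h$ in the standard basis shows that $d^2$ fixed key-query matrices serve every network. The class is therefore a linear space, and there is nothing to relax or factor. The gap between empirical and true excess risk is then a quadratic polynomial in the weights. A quadratic that is small at most points of a convex set is small at all of them, since its value anywhere can be read off from three points on a random line. So a tail bound for a single network suffices.

Writing out the proof raises a question about the statement.

*In what units is $\epsilon$ measured?*

Doubling the labels multiplies every excess risk by four, so some normalization of the loss is implicit in the theorem. The usual PAC convention is that losses lie in $[0,B]$, with $B=1$. We require this only of nearly optimal networks. The learner and its competitors remain unconstrained, and the learner need not know $B$. In summary:

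- We prove the learnability theorem from first principles. At $B=1$ it gives the head count, running time and sample size printed by Yau et al. (Section 2.1; the whole proof is Appendix A).
- We show that the statement is false if the scale is omitted, and that the sample size must grow linearly with it (Section 2.2).
- From the same lemma we obtain a distribution-free guarantee for norm-bounded networks (Section 3).

> **Algorithm 1: Regression with frozen heads**
>
> 1. **Input:** examples $(Z_i,y_i)_{i\in[N]}$.
> 2. Compute the vectors $x_i=x(Z_i)\in\mathbb R^{d^3}$ defined in Section 2.
> 3. Use Gram–Schmidt to find $\hat W\in\mathbb R^{d\times d^3}$ minimizing $\sum_i\|Wx_i-y_i\|^2$.
> 4. **Return** the $d^2$ heads $(\hat W_{jk},E_{jk})$, where the $\hat W_{jk}$ are the $d\times d$ blocks of $\hat W$ and $E_{jk}=e_je_k^\top$.

## 2 Technical Overview

**Definition 2.1 (Multi-head linear attention).** Let $\Omega_H$ be the set of tuples $\Theta=(V_h,Q_h)_{h\in[H]}$ of $d\times d$ matrices. For $Z\in\mathbb R^{d\times n}$ with last column $z$, put
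$$\mathrm{MHLA}_\Theta(Z)=\sum_{h\in[H]}V_hZZ^\top Q_hz .$$

Let $x=x(Z)\in\mathbb R^{d^3}$ stack the $d^2$ vectors $ZZ^\top E_{jk}z$. Its block $(j,k)$ is $z_k$ times the $j$th column of $ZZ^\top$.

Examples $(Z,y)$, with $y\in\mathbb R^d$, come from a distribution $\mathcal D$, and the length $n$ may vary. The *loss* of $\Theta$ is $\|\mathrm{MHLA}_\Theta(Z)-y\|^2$, and its *risk* $L(\Theta)$ is the expected loss. We take $x$ and $y$ to be square integrable, so that all risks are finite. Time counts operations on real numbers.

**Definition 2.2 (Loss scale).** A network is *$\epsilon$-optimal* if its risk is within $\epsilon$ of the infimum over all networks, with any number of heads. A number $B\ge\epsilon$ is a *loss scale at accuracy $\epsilon$* if each $\epsilon$-optimal network has loss at most $B$ almost surely.

### 2.1 Polynomial-time learnability

**Theorem 2.3 (Learnability of linear attention).** *Let $\epsilon>0$ and $\delta\in(0,1)$, and let $\mathcal D$ have loss scale $B$ at accuracy $\epsilon$. Draw*
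$$N\ \ge\ 2^{15}\,\frac B\epsilon\Big(d^4+\ln\frac1\delta\Big)\tag{1}$$
*independent examples, and let $n_{\max}$ be their greatest length. Algorithm 1 returns $\hat\Theta\in\Omega_{d^2}$ and almost surely runs in time*
$$O\big(Nd^2n_{\max}+Nd^3B/\epsilon\big)\ \subseteq\ O\big(Nd^4n_{\max}B/\epsilon\big).$$
*With probability at least $1-\delta$,*
$$L(\hat\Theta)-\inf_{\Theta\in\Omega_H}L(\Theta)\le\epsilon\qquad\text{for every }H\ge1 .$$

The data need not be realizable, and the features may be linearly dependent. The risk bound holds for every least squares solution. It therefore also covers the algorithm of Yau et al., which solves the same regression with the entries rearranged, and whose SVD does not change the fitted function.

**Proof idea.** Substituting $Q_h=\sum_{j,k}(Q_h)_{jk}E_{jk}$ shows that the networks are exactly the maps $Z\mapsto Wx(Z)$. The $\epsilon$-optimal matrices $W$ form a convex set $K$. For each one, a Chernoff bound shows that the empirical excess risk is accurate to within $\epsilon/16$, except with probability $2e^{-\Omega(N\epsilon/B)}$. The error $g(W)$ is quadratic in $W$, so four equally spaced points on a line satisfy
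$$g(w_0)=3g(w_1)-3g(w_2)+g(w_3).\tag{2}$$
This identity spreads the estimate to all of $K$, at the price of a factor $3^{d^4+1}$ in the failure probability. Convexity then keeps the empirical minimizer inside $K$.

### 2.2 The scale of the loss

Every distribution with $\|Z\|_F$ and $\|y\|$ bounded has a finite loss scale. Theorem 2.3 also holds, with the same constants, for a sub-Gaussian version of Definition 2.2 that allows unbounded labels. Appendix B proves both facts and the following proposition.

**Proposition 2.4 (The scale cannot be omitted).** *Let $d=n=1$.*

*(a) For each $B\ge4$ there are two distributions on $[0,1]^2$, both with loss scale $B$ at accuracy $\epsilon=1/25$, with the following property. Any algorithm that returns an $\epsilon$-optimal network with probability at least $1-\delta$ under both needs $N\ge\frac B2\ln\frac{1-\delta}\delta$.*

*(b) There is a distribution with Gaussian inputs and all moments finite on which least squares needs $N=\Omega(\log^3(1/\delta))$ at $\epsilon=1$, as $\delta\to0$.*

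By (a), the printed sample bound cannot hold with an absolute constant, even for bounded data. By (b), least squares does not attain it on all distributions, even if the constant may depend on the distribution.

## 3 Application to norm-bounded networks

The loss scale in Theorem 2.3 is a property of $\mathcal D$. The other common way to normalize a regression problem is to bound the data and the competitors in advance. This gives a single sample size for all distributions on the domain.

**Corollary 3.1 (Distribution-free learning).** *Fix $\rho,Y,R>0$, put $B=(Y+R\rho^3)^2$, and let $0<\epsilon\le B$. There is an algorithm that runs in time $O(Nd^4n_{\max}B/\epsilon)$ and returns $\hat\Theta\in\Omega_{d^2}$ with the following guarantee. If $\|Z\|_F\le\rho$ and $\|y\|\le Y$ almost surely and $N$ satisfies (1), then with probability at least $1-\delta$,*
$$L(\hat\Theta)\le L(\Theta)+\epsilon\qquad\text{for all }\Theta\text{ with }\sum_h\|V_h\|_F\|Q_h\|_F\le R .$$

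The statistical argument is unchanged, and only the solver differs. See Appendix C.

## 4 Related Work

### 4.1 Convex formulations of attention

The learnability theorem and the cubic features $x(Z)$ are taken from Yau et al. (2025). Earlier, Sahiner et al. (2022, Theorem 3.1) showed that training linear attention with weight decay is equivalent to a convex program with a nuclear norm penalty, once there are $d^2$ heads. Our first step is the same linearization, written in a basis where the regression coefficients are themselves the value matrices.

### 4.2 Fast rates for least squares

The rate $(p+\log(1/\delta))/N$ for bounded regression with $p$ parameters is known, and there are three main routes to results of this type.

The first is empirical process theory. Koltchinskii (2011, Section 5.1) uses local Rademacher complexities, which rest on symmetrization, contraction and Talagrand's inequality. Puchkin and Zhivotovskiy (2023) treat more general losses by peeling and chaining. A plain net over the class is easier but loses a logarithm (Mehta, 2017). The variance bound and the segment argument in our Lemma A.2 are standard in this literature.

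The second route analyzes the normal equations. It needs one concentration argument for the Gram matrix and another for the noise (Hsu et al., 2014).

The third is the localized PAC-Bayesian analysis of Audibert and Catoni (2010), for a randomized estimator. It is closest in spirit to ours, since it also averages pointwise bounds over the uniform measure on a convex set.

On the negative side, Shamir (2015) showed that linear predictors cannot be learned properly without a norm bound or a distributional assumption. Proposition 2.4(a) adapts his two-point construction. Part (b) is an instance of the known sensitivity of least squares to heavy tails (see Mourtada et al., 2021).

### 4.3 Self-correction of polynomials

Recovering a polynomial's value from points on a random line is the self-correction method of Beaver and Feigenbaum (1990) and Lipton (1991). Rubinfeld and Sudan (1996) use its finite difference form. The deterministic half of our Lemma A.1 is a weak version of the Remez-type inequality of Brudnyi and Ganzburg (1973), proved by that method. Our contribution is to use this device in place of the uniform convergence arguments above.

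## 5 Conclusion and Limitations

The learnability of linear attention follows from a basis expansion, a scalar tail bound and identity (2). Our statement differs from the printed one by the explicit scale $B$, which Proposition 2.4 shows cannot be dropped. In Theorem 2.3 this scale can be large when rare inputs have unusual features, and at fixed $\epsilon$ it can grow with $d$. In Corollary 3.1 it depends only on the given norm bounds. As in the original theorem, the learner may use more heads than its competitor. We have not optimized the constants.

## Appendix A. Proof of the Main Theorem

For $W\in\mathbb R^{d\times d^3}$, write $\ell_W=\|Wx-y\|^2$. Let $L(W)$ be its expectation and $\hat L(W)$ its sample mean. Both are convex polynomials in $W$ of degree at most two.

**Lemma A.1 (Union bound for quadratics).** *Let $K\subseteq\mathbb R^p$ be nonempty and convex, and let $g$ be a random polynomial of degree at most two. If $\Pr(|g(w)|>a)\le q$ for each $w\in K$, then*
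$$\Pr\Big(\sup_K|g|>7a\Big)\le3^{p+1}q .$$

*Proof.* By intersecting $K$ with growing balls, we may assume it is bounded. Let $\mu$ be the uniform distribution on $K$ within its affine hull, and let $S=\{w\in K:|g(w)|>a\}$. Fubini's theorem gives $\mathbb E\,\mu(S)\le q$. By Markov's inequality, $\mu(S)<3^{-p-1}$ except with probability at most $3^{p+1}q$.

Fix such a $g$ and any $w_0\in K$. Draw $v\sim\mu$ and put $w_j=w_0+\frac j3(v-w_0)$ for $j=1,2,3$. Each $w_j$ is uniform on a copy of $K$ that is scaled by $j/3$ and contained in $K$. So it falls in $S$ with probability at most $3^p\mu(S)<1/3$. Hence for some $v$ all three points avoid $S$, and (2) gives $|g(w_0)|\le7a$. $\square$

**Lemma A.2 (Generalization).** *Let $W^*$ minimize $L$ over a convex set $C\subseteq\mathbb R^{d\times d^3}$, and put $K=\{W\in C:L(W)\le L(W^*)+\epsilon\}$. Suppose that $\ell_W\le B$ almost surely for each $W\in K$, and that $N$ satisfies (1). Then, with probability at least $1-\delta$, every $W\in C$ with $\hat L(W)\le\hat L(W^*)+\epsilon/2$ lies in $K$.*

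*Proof.* Fix $W\in K$, and put $u=(W-W^*)x$ and $\xi=\ell_W-\ell_{W^*}$. The midpoint of $W$ and $W^*$ lies in $C$, so the parallelogram law gives
$$\mathbb E\|u\|^2=2L(W)+2L(W^*)-4L\Big(\frac{W+W^*}2\Big)\le2\epsilon .\tag{3}$$
Since $\xi=\langle u,(Wx-y)+(W^*x-y)\rangle$, we get $\mathbb E\xi^2\le4B\,\mathbb E\|u\|^2\le8B\epsilon$. Also $|\xi|\le B$, and $e^t\le1+t+t^2$ for $|t|\le1$. For $\lambda=\pm1/(256B)$ it follows that
$$\mathbb Ee^{\lambda\xi}\le\exp\big(\lambda\,\mathbb E\xi+8B\epsilon\lambda^2\big).\tag{4}$$

Let $g(W)=[L(W)-L(W^*)]-[\hat L(W)-\hat L(W^*)]$, which is $\mathbb E\xi$ minus the sample mean of $\xi$. By (4), independence and Markov's inequality,
$$\Pr\Big(|g(W)|>\frac\epsilon{16}\Big)\le2\exp\Big(8NB\epsilon\lambda^2-\frac{N|\lambda|\epsilon}{16}\Big)=2\exp\Big(-\frac{N\epsilon}{2^{13}B}\Big)\le2e^{-4d^4}\delta .$$
Apply Lemma A.1 with $p=d^4$. Since $2\cdot3^{p+1}\le e^{4p}$, with probability at least $1-\delta$ we have $|g|\le7\epsilon/16$ on all of $K$.

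On this event, suppose some $W\in C\setminus K$ has $\hat L(W)\le\hat L(W^*)+\epsilon/2$. The segment from $W^*$ to $W$ contains a point $U$ with $L(U)=L(W^*)+\epsilon$, so $U\in K$. Convexity gives $\hat L(U)\le\hat L(W^*)+\epsilon/2$. Thus $g(U)\ge\epsilon/2$, a contradiction. $\square$

**Proof of Theorem 2.3.**

*Heads.* Expanding each $Q_h$ in matrix units gives
$$\mathrm{MHLA}_\Theta(Z)=\sum_{j,k}W_{jk}\,ZZ^\top E_{jk}z=Wx,\qquad W_{jk}=\sum_h(Q_h)_{jk}V_h .\tag{5}$$
Conversely, for any $W$ the middle expression is the network with heads $(W_{jk},E_{jk})$. So the networks compute exactly the maps $Z\mapsto Wx$, and Algorithm 1 returns $Z\mapsto\hat Wx$.

*Risk.* These maps form a finite-dimensional subspace of $L^2(\mathcal D;\mathbb R^d)$. Let $W^*x$ be the orthogonal projection of $y$ onto it, so that
$$L(W)=L(W^*)+\mathbb E\|(W-W^*)x\|^2 .\tag{6}$$
Apply Lemma A.2 with $C=\mathbb R^{d\times d^3}$. Since $\hat L(\hat W)\le\hat L(W^*)$, with probability at least $1-\delta$ we have $L(\hat W)\le L(W^*)+\epsilon\le L(\Theta)+\epsilon$ for all networks $\Theta$.

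*Time.* Let $r$ be the rank of $\Sigma=\mathbb E\,xx^\top$. Almost surely every $x_i$ lies in the range of $\Sigma$, so the $N\times d^3$ matrix with rows $x_i^\top$ has rank at most $r$. Forming it costs $O(Nd^2n_{\max}+Nd^3)$. Gram–Schmidt on its columns, discarding dependent ones, costs $O(Nd^3(r+1))$. Projecting the $d$ label columns and back-substituting costs no more.

It remains to show that $r\le B/\epsilon$. Assume $r\geq1$, and choose a matrix $A$ such that $\phi=Ax$ has $\mathbb E\,\phi\phi^\top=I_r$. For a unit vector $c\in\mathbb R^r$, both matrices $W_\pm=W^*\pm\sqrt\epsilon\,e_1c^\top A$ are $\epsilon$-optimal by (6). So almost surely
$$\epsilon\langle c,\phi\rangle^2=\tfrac12(\ell_{W_+}+\ell_{W_-})-\ell_{W^*}\le B .\tag{7}$$
Letting $c$ range over a countable dense set of unit vectors gives $\epsilon\|\phi\|^2\le B$ almost surely. Taking expectations gives $\epsilon r\le B$. $\square$

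## Appendix B. Proofs for the Loss Scale

Nothing in this appendix or the next is needed for Theorem 2.3.

### B.1 Bounded data

If $W$ is $\epsilon$-optimal, then (6) gives $\|(W-W^*)\Sigma^{1/2}\|_F^2\le\epsilon$. Almost surely $x$ lies in the range of $\Sigma$, and then $\|(W-W^*)x\|^2\le\epsilon\,x^\top\Sigma^+x$, where $\Sigma^+$ is the pseudoinverse. Hence
$$B=\max\Big\{\epsilon,\ 2\operatorname{ess\,sup}\big(\ell_{W^*}+\epsilon\,x^\top\Sigma^+x\big)\Big\}$$
is a loss scale. It is finite whenever $\|Z\|_F$ and $\|y\|$ are bounded.

### B.2 Unbounded labels

Theorem 2.3 remains true if each $\epsilon$-optimal $W$ satisfies only $\mathbb E[e^{\ell_W/B}\mid Z]\le e$ almost surely. The bound on the loss was used only in (4) and (7).

For (4), put $s=(\ell_W+\ell_{W^*})/(2B)$. Then $\mathbb E[e^s\mid Z]\le e$ by convexity, $|\lambda\xi|\le s/2$, and $\xi^2\le4Bs\|u\|^2$. Using $s\le2e^{s/2-1}$,
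$$e^{\lambda\xi}\le1+\lambda\xi+\tfrac12\lambda^2\xi^2e^{|\lambda\xi|}\le1+\lambda\xi+4B\lambda^2\|u\|^2e^{s-1}.$$
Since $u$ is a function of $Z$, taking expectations and applying (3) gives (4).

For (7), the left side is a function of $Z$. Condition on $Z$ and use Jensen's inequality, which gives $\mathbb E[\ell_{W_\pm}\mid Z]\le B$.

### B.3 Proof of Proposition 2.4

When $d=n=1$ we have $x=z^3$, and for every $H$ the networks are the maps $z\mapsto wx$ with $w\in\mathbb R$.

(a) Put $t=B^{-1/2}\le1/2$. Under $\mathcal D_0$, let $(x,y)=(t,1)$ always. Under $\mathcal D_1$, let $(x,y)=(1,0)$ with probability $t^2$ and $(t,1)$ otherwise. In terms of $s=wt$, the risks are
$$L_0=(s-1)^2,\qquad L_1=(1-t^2)(s-1)^2+s^2 .$$
Here $\min L_0=0$, and $s=1/2$ shows that $\min L_1\le1/2$. So $\epsilon$-optimality forces $s\ge4/5$ under $\mathcal D_0$, and $s^2\le27/50<(4/5)^2$ under $\mathcal D_1$. The losses of $\epsilon$-optimal networks are at most $\epsilon$ under $\mathcal D_0$ and at most $\max\{4,t^{-2}\}=B$ under $\mathcal D_1$. Thus $B$ is a loss scale for both.

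Given $N$ copies of $(t,1)$, the algorithm must return $s\ge4/5$ with probability at least $1-\delta$. Under $\mathcal D_1$ this sample has probability $(1-t^2)^N\ge e^{-2N/B}$, and that answer fails. Hence $\delta\ge(1-\delta)e^{-2N/B}$, which is the claim.

(b) Let $z$ be standard Gaussian and $y=\sigma z^3$, with $\sigma$ an independent uniform sign. The excess risk of $w$ is $15w^2$, and least squares returns
$$\hat w=\frac{\sum_i\sigma_iz_i^6}{\sum_iz_i^6}.$$
By Markov's inequality, $\sum_{i\ge2}z_i^6\le30N$ with probability at least $1/2$. Independently, $z_1^6\ge90N$ with probability at least $e^{-O(N^{1/3})}$. When both occur, $|\hat w|\ge1/2$ and the excess risk exceeds $1$. So failure probability at most $\delta$ requires $N=\Omega(\log^3(1/\delta))$. $\square$

## Appendix C. Proof for Norm-Bounded Networks

*Proof of Corollary 3.1.* Let $C=\{W:\|W\|_F\le R\}$, and let $W^*$ minimize $L$ over $C$. In (5), head $h$ contributes a matrix of Frobenius norm $\|V_h\|_F\|Q_h\|_F$, so every competitor lies in $C$. Also $\|x\|=\|z\|\,\|ZZ^\top\|_F\le\rho^3$, so $\ell_W\le B$ on $C$. By Lemma A.2, it suffices to find $W\in C$ with $\hat L(W)\le\hat L(W^*)+\epsilon/2$ and return its blocks as in Algorithm 1.

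We use the method of Frank and Wolfe (1956) and repeat its standard analysis (Jaggi, 2013). Start from $W_0=0$ and set
$$G_t=\nabla\hat L(W_t),\qquad S_t=-\frac{RG_t}{\|G_t\|_F},\qquad W_{t+1}=W_t+\gamma_t(S_t-W_t),\qquad\gamma_t=\frac2{t+2},$$
with $S_t=0$ if $G_t=0$. All iterates lie in $C$.

Put $\Delta_t=\hat L(W_t)-\hat L(W^*)$. The choice of $S_t$ and convexity give
$$\langle G_t,S_t-W_t\rangle\le\langle G_t,W^*-W_t\rangle\le-\Delta_t .$$
Moreover, $\|(S_t-W_t)x_i\|^2\le4B$. Expanding the quadratic $\hat L$ therefore yields
$$\Delta_{t+1}\le(1-\gamma_t)\Delta_t+4B\gamma_t^2 .$$
Thus $\Delta_1\le4B$. Since $(t+1)(t+3)\le(t+2)^2$, induction gives $\Delta_t\le16B/(t+2)$ for all $t\ge1$. So $\lceil32B/\epsilon\rceil$ steps suffice. Each costs $O(Nd^4)$, after $O(Nd^2n_{\max}+Nd^3)$ operations to form the features. $\square$
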